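# The Trade-off Between Neurons and Errors in Fixed-Weight Learning of Multiple Nonlinear Operators

Claude

*Autonomous unpublished manuscript*

A recurrent network with fixed weights can follow a system that switches among many operators without being told which one is active. We determine what this ability costs. For families with $n$ parameters and smoothness $r$, the best worst-case number of errors larger than $\epsilon$ per switch, using $N$ recurrent neurons, is of order $\epsilon^{-n/r}/N+\log(1/\epsilon)$ once $N$ exceeds a constant. The lower bound holds for every network with continuous activations, whatever its depth, weights or precision. We also find the least number of states with which a Lipschitz model can drive its error to zero.

## 1 Introduction

Recurrent networks can adapt to a new system while their weights stay fixed (Cotter & Conwell 1990, Feldkamp, Puskorius & Moore 1997). Building on Chen & Chen (1995), Back & Chen (2002) accounted for this by showing that one network can approximate a whole family of operators, with an extra input $z$ selecting the member. Nearly optimal sizes for such networks are now known (Weihs, Sun, Zhang & Schaeffer 2025, Weihs & Schaeffer 2026). The networks in the original experiments, however, never receive $z$. They must infer it from the data, hold what they have inferred in their neurons, and recover when it changes.

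Tyukin, Prokhorov & van Leeuwen (2008) proved that fixed-weight networks can recover a scalar parameter under an excitation condition. Tyukin, Steur, Nijmeijer & van Leeuwen (2013) constructed observers for several parameters, also under excitation. Gradient laws dispense with excitation but rely on structure such as linearity or monotonicity in $z$ (Boffi & Slotine 2021). Optimal error counts are understood when memory is unlimited (Littlestone 1988, Attias, Hanneke, Kalavasis, Karbasi & Velegkas 2023). Trade-offs are known when memory is counted in bits (Woodruff, Zhang & Zhou 2023), but they do not constrain real-valued neurons. Jenkinson Alvarez (2026) finds the continuous state dimension needed to reproduce one prescribed algorithm, ridge regression.

In this paper we give matching upper and lower bounds on the errors per switch in terms of the number of neurons, with no excitation condition. We then construct a single update rule which learns any $n$-parameter family of $m$-dimensional contracting systems exactly, for $n\ge2$. It uses $m+n$ states, and this is the minimum. Section 2 contains the results and an example.

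## 2 Fixed-Weight Learning of Multiple Nonlinear Operators

### 2.1 Operator Families and Fixed-Weight Models

Let $X$ be a compact set of continuous functions on a compact metric space, and let $Z=[0,1]^n$ carry the maximum norm. A *multiple operator* is a continuous map $G:X\times Z\to\mathbb R$. The point at which an output function is read may be included in the input. At time $t$ the system receives an arbitrary $u_t\in X$ and returns $y_t=G(u_t,z_t)$, where $z_t$ is hidden.

A *model of order $N$* consists of a set $S\subseteq\mathbb R^N$ and continuous maps $R$ and $\Phi$, run as

$$\hat y_t=R(\sigma_t,u_t),\qquad \sigma_{t+1}=\Phi(\sigma_t,u_t,y_t)\in S. \tag{1}$$

Thus $N$ counts the recurrent neurons, while feedforward neurons are free. The *transient* $M(\epsilon)$ is the supremum of the number of times that $|y_t-\hat y_t|>\epsilon$, over all initial states, all infinite input sequences and all constant $z$. Since the initial state is arbitrary, a run with $J$ switches contains at most $(J+1)M(\epsilon)$ such errors.

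We call a model a *network* if $R$ and $\Phi$ are finite circuits of affine maps, products and rectifiers, applied to $\sigma$, $y$ and finitely many samples $u(x_j)$. By the Stone–Weierstrass theorem, circuits uniformly approximate every continuous function of $u$ and of finitely many real variables ranging over a compact set. They compute continuous piecewise affine functions exactly (Arora, Basu, Mianjy & Mukherjee 2018).

Write $r=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. We say that $G$ has *smoothness $r$* if its $z$-derivatives of orders $0,\dots,k$ are continuous on $X\times Z$ and bounded by 1, and those of order $k$ are $\alpha$-Hölder in $z$ with constant 1. An example is the *sampler*

$$G(u,z)=u(z), \tag{2}$$

where $X$ consists of all functions on $Z$ obeying these bounds.

### 2.2 Learning to a Given Accuracy

**Theorem 1** *For $n\ge1$ and $r>0$ there are positive constants $c,C,\epsilon_0,N_0$ such that the following hold for all $0<\epsilon\le\epsilon_0$.*

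*(a) On the sampler, every model of order $N\ge1$, from every initial state, can be forced to make at least*

$$c\left(\frac{\epsilon^{-n/r}}{N}+\log\frac1\epsilon\right) \tag{3}$$

*errors larger than $\epsilon$ while $z$ is constant.*

*(b) For every multiple operator of smoothness $r$ and every $N\ge N_0$, there is a network of order at most $N$ with*

$$M(\epsilon)\le C\left(\frac{\epsilon^{-n/r}}{N}+\log\frac1\epsilon\right). \tag{4}$$

*This remains true if each $y_t$ is perturbed arbitrarily by at most $c\epsilon$.*

Part (a) uses the Borsuk–Ulam theorem, as does the theory of continuous widths (DeVore, Howard & Micchelli 1989). The odd map below comes from Pinkus's (1976) proof of the Hobby–Rice theorem. Part (b) combines error-driven search (Mårtensson 1985), the determinant argument for recursive least squares, and voting with shared weights (Herbster & Warmuth 1998).

**Proof of (a).** Place translates of a smooth bump of height $2\epsilon$ and width $(C\epsilon)^{1/r}$ on a grid. This gives $P\ge c\epsilon^{-n/r}$ points $z^j$ and disjointly supported functions $b_j$, with $b_j(z^j)=2\epsilon$, such that $\sum_jw_jb_j\in X$ for all $w\in[-1,1]^P$.

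For $x$ on the Euclidean unit sphere of $\mathbb R^{2N+2}$, cut $[0,P]$ into consecutive intervals of lengths $Px_1^2,\dots,Px_{2N+2}^2$. Give the $i$th interval the sign of $x_i$. Let $w_j(x)$ be the integral of this sign function over $[j-1,j]$, and put $u_x=\sum_jw_j(x)b_j$. Then $u_x$ is continuous in $x$, and $u_{-x}=-u_x$. There are only $2N+1$ cuts, so $u_x(z^j)=\pm2\epsilon$ for all but at most $2N+1$ indices $j$. Call the exceptional indices *spoiled*.

Given a state $\sigma$, consider the continuous map

$$x\mapsto\big(R(\sigma,u_x),\ \Phi(\sigma,u_x,2\epsilon),\ \Phi(\sigma,u_x,-2\epsilon)\big)\in\mathbb R^{2N+1}. \tag{5}$$

By the Borsuk–Ulam theorem it takes the same value at some pair $\pm x$. Choose $y\in\{2\epsilon,-2\epsilon\}$ at distance at least $2\epsilon$ from the common prediction. The observations $(u_x,y)$ and $(-u_x,y)$ both cause an error larger than $\epsilon$, and both lead to the same next state. For every unspoiled $j$, one of them is consistent with $z=z^j$.

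Repeat this from each new state, for $T=\lfloor(P-1)/(2N+1)\rfloor$ steps in all. Some index $j$ is never spoiled. Fix $z=z^j$, and at each step present whichever of the two inputs is consistent with it. The model passes through the states just constructed and errs every time. The number of errors is therefore at least

$$\left\lfloor\frac{P-1}{2N+1}\right\rfloor. \tag{6}$$

One can also force $\lfloor\log_2P\rfloor$ errors. Start with $2^{\lfloor\log_2P\rfloor}$ indices, give opposite signs to the two halves of those remaining, and keep the half whose output is farther from the prediction. The larger of the two bounds gives (3). □

**Proof of (b).** We use a resolution $\delta\le1$, to be fixed at the end, and assume $|y_t-G(u_t,z)|\le\delta$. The network clips $y$ to $[-2,2]$. All constants depend only on $n$ and $r$.

*Features.* Take a grid in $Z$ of mesh at most $\delta^{1/r}$, with $P\le C\delta^{-n/r}$ points, ordered so that consecutive points are neighbours. Split it into $K\le P$ runs of at most $\lceil P/K\rceil$ points. Each run is assigned to one *module*. Going forward and back along the run gives a $\delta^{1/r}$-Lipschitz path $\zeta:\mathbb R\to Z$ of period $\ell=2\lceil P/K\rceil$.

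Let $\theta(z)\in\mathbb R^D$ list the monomials of degree at most $k$, with first entry 1. Consider the coefficient vector of the degree $k$ Taylor polynomial of $G(u,\cdot)$ at $\zeta(\tau)$. Let $\phi(u,\tau)$ approximate this vector within $\delta$, and put $f=\phi(u,\tau)-ye_1$, where $e_1=(1,0,\dots,0)$. Then $ff^{\top}+\delta^2I\preceq C_1I$. By Taylor's theorem, whenever $|\zeta(\tau^*)-z|\le\delta^{1/r}$,

$$|f\cdot\theta(z)|\le C_0\delta\,(1+|\tau-\tau^*|)^r. \tag{7}$$

Choose $H$ and $B>1$ so that

$$C_0^2(1+d)^{2r}+D\le\tfrac12H\exp(d/4)\quad\text{for all }d\ge0,\qquad (B-1)^2=3H\,2^{D+1}. \tag{8}$$

*One module.* Its state is a pointer $\tau$ modulo $\ell$ and a symmetric matrix $A$ with $\delta^2I\preceq A\preceq C_1I$. Put

$$\rho=\frac1{e_1^{\top}A^{-1}e_1}=\min\{\theta^{\top}A\theta:\theta_1=1\}.$$

The module's prediction $\hat y$ approximates $\rho\,e_1^{\top}A^{-1}\phi$ within $\delta$. It has two continuous gates with values in $[0,1]$:

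- $a=0$ if $|y-\hat y|\le B\delta$, and $a=1$ if $|y-\hat y|\ge(B+1)\delta$;
- $b=0$ if $\rho\le2H\delta^2$, and $b=1$ if $\rho\ge3H\delta^2$.

The update, which preserves the bounds on $A$, is

$$A^+=\left(1-\frac a2\right)A+\frac a2\,(ff^{\top}+\delta^2I),\qquad \tau^+=\tau+ab. \tag{9}$$

Consider a module whose run passes within $\delta^{1/r}$ of $z$, and lift its pointer to $\mathbb R$. Let $\Lambda=4\log(C_1D/\delta^2)$, and choose $\tau^*\in[\tau_0+\Lambda,\tau_0+\Lambda+\ell]$ as in (7). With $d_t=\tau^*-\tau_t$, we claim that for all $t$,

$$d_t\ge0,\qquad \theta(z)^{\top}A_t\,\theta(z)\le H\delta^2\exp(d_t/4). \tag{10}$$

This holds at $t=0$ by the choice of $\Lambda$. Suppose it holds at $t$. By (7)–(9), the next value of the quadratic form is at most

$$(1-a/4)H\delta^2\exp(d_t/4)\le H\delta^2\exp(d_{t+1}/4),$$

because $d_{t+1}\ge d_t-a$. If $d_t>1$, then $d_{t+1}>0$. If $d_t\le1$, then (10) gives $\rho\le2H\delta^2$, so the pointer does not move. This proves (10). In particular, the pointer travels at most $\Lambda+\ell$ in total.

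Next, concavity of $\log\det$ gives

$$\log_2\det A^+-\log_2\det A\ \ge\ a\left[\log_2(1+f^{\top}A^{-1}f)-D\right].$$

If $a>0$ and $b<1$, the Cauchy–Schwarz inequality and (8) give

$$f^{\top}A^{-1}f\ \ge\ \rho\,(e_1^{\top}A^{-1}f)^2=\frac{(\rho\,e_1^{\top}A^{-1}\phi-y)^2}{\rho}\ \ge\ 2^{D+1}.$$

If $b=1$, the pointer advances by $a$. In all cases, $\log_2\det A$ therefore increases by at least $a-(D+1)(\tau^+-\tau)$. Summing over time, this module satisfies

$$\sum_ta_t\le(D+1)(\Lambda+\ell)+D\log_2(C_1/\delta^2)\le C\left(\frac PK+\log\frac1\delta\right). \tag{11}$$

*Voting.* Write $\hat y_i$ and $a_i$ for the prediction and error gate of module $i$. The network keeps weights $p_i\ge1/(7K)$ with sum 1. Let $\mu$ be the unique root of

$$\sum_ip_i\tanh\big((\hat y_i-\mu)/\delta\big)=0.$$

It depends continuously on the $p_i$ and $\hat y_i$, and the network's prediction approximates it within $\delta$. Since $\tanh1>1/2$, each of the sets $\{i:\hat y_i\ge\mu-\delta\}$ and $\{i:\hat y_i\le\mu+\delta\}$ has weight at least $1/3$.

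Let the gate $a_0\in[0,1]$ be 0 when the network's error is at most $(B+3)\delta$, and 1 when it is at least $(B+4)\delta$. Then $a_0>0$ implies $\bar a:=\sum_ip_ia_i\ge1/3$. Update the weights by

$$p_i^+=p_i+\frac{a_0}2\left[p_i(\bar a-a_i)+\frac16\left(\frac1K-p_i\right)\right]. \tag{12}$$

This preserves their sum. It also preserves their lower bound, since $p_i^+\ge(1-7a_0/12)p_i+a_0/(12K)$. Moreover,

$$\log\frac{p_i^+}{p_i}\ge\log\left(1+\frac{a_0}{12}-\frac{a_0a_i}2\right)\ge\frac{a_0}{13}-a_i.$$

The last step uses concavity: the expression in parentheses averages $1$, $13/12$ and $7/12$ with weights $1-a_0$, $a_0(1-a_i)$ and $a_0a_i$. Hence, for every $i$,

$$\sum_ta_{0,t}\le13\Big(\sum_ta_{i,t}+\log7K\Big). \tag{13}$$

*Realization.* Store each pointer in two neurons, as a point on the boundary of a square of perimeter $\ell$. Advancing it by a given amount is piecewise affine. The gates are piecewise affine ramps, applied to the errors and to a sufficiently accurate approximation of $\rho$. The updates of $A$ and $p$ are polynomial. Every other quantity was only required to approximate a continuous function on a compact set. The construction is thus a finite network, and the analysis applies to it for all time.

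Each module, with its weight, uses $N_0=3+D(D+1)/2$ neurons. Take $K=\min(P,\lfloor N/N_0\rfloor)$ and $\delta=\epsilon/(B+4)$. Every error larger than $\epsilon$ has $a_0=1$, so (11) and (13) give (4). □

Theorem 1 says that neurons and errors can be exchanged in inverse proportion until the logarithmic limit is reached. The tolerance to perturbations also covers a drifting $z_t$: bound (4) applies on each time interval during which the operator stays within $c\epsilon$ of one member of the family. There is a similar law for arbitrary compact families, including those indexed by a function $z$.

**Corollary 1** *Suppose that a family in $C(X)$ is covered by $P\ge2$ balls of radius $\delta$. For every $N\ge3$, some network of order at most $N$ has $M(6\delta)\le C(P/N+\log P)$, with $C$ absolute. For the $P$ coordinate functions on $[-12\delta,12\delta]^P$, this is optimal up to a constant factor among all models.*

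**Proof.** Divide the centres among $K=\min(P,\lfloor N/3\rfloor)$ modules. Each module predicts, within $\delta$, by a path in $C(X)$ of period $\ell=2\lceil P/K\rceil$ which rests at each of its centres for unit time. Take $B=2$ and $\tau^+=\tau+a$. The pointer cannot jump over the resting interval of a centre within $\delta$ of the true operator, and there $a=0$. That module has $\sum_ta_t\le\ell$, and (13) applies. The lower bound is the proof of Theorem 1(a). □

### 2.3 Exact Learning with the Fewest Neurons

The networks above depend on $\epsilon$. We say that one model *learns exactly* if $M(\epsilon)<\infty$ for all $\epsilon>0$. To exclude the coding of many parameters by a space-filling curve, we now consider *Lipschitz models*: $S$ is compact, and $R$ and $\Phi$ are Lipschitz in $(\sigma,y)$, uniformly in $u$.

We also allow the system a hidden state in the closed unit ball $\Xi$ of a norm on $\mathbb R^m$:

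$$\xi_{t+1}=F(\xi_t,u_t,z_t)\in\Xi,\qquad y_t=G(\xi_t,u_t,z_t). \tag{14}$$

Here $F$ and $G$ are continuous and, for some $0\le\lambda<1\le L$,

$$\begin{aligned}\|F(\xi,u,z)-F(\xi',u,z')\|&\le\lambda\|\xi-\xi'\|+L|z-z'|,\\ |G(\xi,u,z)-G(\xi',u,z')|&\le L\|\xi-\xi'\|+L|z-z'|.\end{aligned} \tag{15}$$

The supremum defining $M(\epsilon)$ now includes $\xi_0$.

**Theorem 2** *For $n\ge2$ there are a compact set $\Sigma\subset\mathbb R^n$ and Lipschitz maps $U:\Sigma\times[0,\infty)\to\Sigma$ and $\pi:\Sigma\to Z$, depending only on $n$, with the following property. For every system (14)–(15), the Lipschitz model of order $m+n$ given by*

$$\hat y_t=G(\hat\xi_t,u_t,\pi(s_t)),\qquad \hat\xi_{t+1}=F(\hat\xi_t,u_t,\pi(s_t)),\qquad s_{t+1}=U(s_t,\gamma|y_t-\hat y_t|) \tag{16}$$

*has $M(\epsilon)\le C\epsilon^{-n}\log^C(1/\epsilon)$ for all $0<\epsilon\le1/3$. The constants $\gamma>0$ and $C$ depend only on $n$, $\lambda$ and $L$.*

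By Theorem 1(a) with $r=1$, no model of any finite order has a better worst-case exponent.

The rule searches a Cantor set of positive volume by means of nested plugs, in the sense of Wilson (1966). The idea of ordering a set of positive volume along one direction was suggested by Katok's foliation (Milnor 1997).

Write points as $s=(h,w)\in\mathbb R\times\mathbb R^{n-1}$, and regard $h$ as height. The *door* of a cube is the concentric half-size cube in its bottom face. Let $Q=[0,1]^n$ and $q=2^{n-1}$. For $0<\eta\le1/8$, the *children* of $Q$ are the $2q$ closed cubes of side $(1-\eta)/2$ concentric with its dyadic subcubes of side $1/2$.

**Lemma 1** *There are an ordering $Q_1,\dots,Q_{2q}$ of the children, a smooth vector field $Y$ and a smooth function $W$ such that:*

*(i) $Y=e_1$ and $W=h$ outside a compact subset of the interior of $Q$;*

*(ii) near each child, $Y=e_1$ and $W-h/q$ is constant;*

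*(iii) $Y\cdot\nabla W=\partial_hW\ge1/(2q)$, and $Y$ and its derivative are bounded by $\eta^{-C}$, where $C=C(n)$;*

*(iv) orbits of $Y$ lead from the door of $Q$ to the door of $Q_1$, and from the top of $Q_{i-1}$ to the door of $Q_i$, staying in $Q$ and meeting no child on the way.*

**Proof.** The children stand in $q$ columns. Let $Q_{2j-1}$ and $Q_{2j}$ be the lower and upper child of column $j$. Choose a smooth function $W_j(h)$ with $W_j'\ge1/(2q)$ which equals $(j-1+h)/q$ near $[\eta/4,1-\eta/4]$ and equals $h$ outside a compact subset of $(0,1)$. To obtain it, join these affine pieces linearly across $[\eta/(32q),\eta/8]$ and the mirror interval at 1, and mollify.

Take cutoffs $0\le\psi_j(w)\le1$ with disjoint supports in $(0,1)^{n-1}$, where $\psi_j=1$ near the base of column $j$. Put

$$W=h+\sum_j\psi_j(w)\,(W_j(h)-h).$$

On $Q_i$, the function $W$ ranges over $J_i=[\,i-1+\eta/2,\ i-\eta/2\,]/(2q)$.

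Let $\beta_i\ge0$ be smooth, with integral 3 and with support strictly between $(i-1)/(2q)$ and $\min J_i$. Let $\chi$ be a cutoff supported in $(0,1)^{n-1}$ and equal to 1 on $[\eta/4,1-\eta/4]^{n-1}$. With $c_i$ the $w$-coordinate of the centre of $Q_i$, set

$$\nu=\chi(w)\sum_i\beta_i(W)\,(c_i-w),\qquad Y=\big(1-\nabla_wW\cdot\nu,\ (\partial_hW)\,\nu\big). \tag{17}$$

All ingredients can be chosen with their first two derivatives bounded by a fixed power of $1/\eta$. Properties (i)–(iii) follow directly.

Along an orbit, $W$ increases and $dw/dW=\nu$. Between the endpoints in (iv), $W$ lies in none of the intervals $J_i$, so the orbit meets no child. Meanwhile $w$ moves straight toward $c_i$ within the set where $\chi=1$. When $W=\min J_i$, we have $|w-c_i|\le\exp(-3)<(1-\eta)/8$. The orbit is then at the door of $Q_i$. □

**Proof of Theorem 2.** *The search space.* Let $\Sigma=(\mathbb R/2\mathbb Z)\times[0,1]^{n-1}$, with the maximum metric. It has a bi-Lipschitz embedding in $\mathbb R^n$, with $h$ determining an angle and $1+w_1$ a radius.

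The cube $Q$ is the cell of level 0. The cells of level $k+1$ are the children of the cells of level $k$, formed with $\eta_k=1/(8(k+1)^2)$. A cell of level $k$ has side $\ell_k\in[2^{-k-1},2^{-k}]$. The points belonging to cells of every level form a product $\Gamma^n$, where $\Gamma$ has measure at least $1/2$. Let $g(x)$ be the fraction of this measure lying in $[0,x]$, and put

$$\pi(h,w)=\big(g(|h|),g(w_1),\dots,g(w_{n-1})\big),\qquad -1\le h\le1.$$

Then $\pi$ is 2-Lipschitz and $\pi(\Gamma^n)=Z$.

*The fields.* Let $v_0=(1,\beta(h)(c_0-w))$, where $c_0$ is the centre of $[0,1]^{n-1}$, and $\beta\ge0$ is smooth with integral 3 and support in $(7/4,2)$. Its orbits lead from height $7/4$ to the door of $Q$. Lifting $h$ to $\mathbb R$, let $V_0=h$.

On each cell $b+\ell_kQ$ of level $k$, apply Lemma 1 with $\eta_k$ and define

$$v_{k+1}(b+\ell_ks)=Y(s),\qquad V_{k+1}(b+\ell_ks)=V_k(b)+q^{-k}\ell_kW(s).$$

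Elsewhere put $v_{k+1}=v_k$ and $V_{k+1}=V_k$. By induction, $v_k=e_1$ and $V_k-q^{-k}h$ is constant near each cell of level $k$. Hence all these objects are smooth. For some $C_2=C_2(n)$, the field $v_k$ has size at most $(k+2)^{C_2}$ and Lipschitz constant at most $2^k(k+2)^{C_2}$. Furthermore,

$$v_k\cdot\nabla V_j=\partial_hV_j\ge q^{-j}/2\qquad(j\ge k). \tag{18}$$

The inequality follows from (iii). For the equality, note that $v_k=e_1$ inside cells of level $k$. Near any other point, $v_k=v_i$ and $V_j=V_i$, where $i\le k$ is the first level whose cells miss that point. There the equality follows from (iii), or from the definition if $i=0$.

The functions $V_j$ converge uniformly to a function $V$ with $|V-h|\le1$. Outside the interiors of the cells of level $j$, we have $V=V_j$.

*The rule.* Put $\alpha_k=2^{-k-2}(k+2)^{-C_2}$. Define $v(s,\omega)=\alpha_kv_k(s)$ at $\omega=2^{-k}$, and interpolate linearly in $\omega$. Set $v(s,0)=0$, and $v(s,\omega)=v(s,1)$ for $\omega>1$. Then $v$ is Lipschitz, $|v|\le\min(\omega,1)/4$, and $v_k$ contributes only when $\omega>2^{-k-1}$.

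Let $U(\cdot,\omega)$ be the time-one flow of $v(\cdot,\omega)$. By Gronwall's inequality $U$ is Lipschitz. It preserves $\Sigma$, since on the boundary every $v_k$ equals $v_0$, which does not point outward. We regard the sequence $s_t$ as lying on the continuous trajectory formed by these flows.

*Every error makes progress.* Suppose $2^{-k-1}<\min(\omega,1)\le2^{-k}$. Then $v$ is a nonnegative combination of $v_k$ and $v_{k+1}$ whose coefficients sum to some $\bar\alpha\ge\alpha_{k+1}$. By (18), each $V_j$ with $j>k$ increases at rate at least $\bar\alpha q^{-j}/2$. In particular, $V$ never decreases.

Choose $j$ with $\alpha_{k+1}/8<2^{-j}\le\alpha_{k+1}/4$. Inside a cell of level $j$ the velocity is $\bar\alpha e_1$, so the cell is crossed in time at most $1/4$. Thus $V=V_j$ at some moment in the first quarter of the step, and again in the last quarter. Consequently,

$$V(U(s,\omega))-V(s)\ge\bar\alpha q^{-j}/4\ge(\alpha_{k+1}/8)^n. \tag{19}$$

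*The target cannot be passed.* Choose $s^*\in\Gamma^n$ with $\pi(s^*)=z$, and let $D_k$ be its cell of level $k$. Put $d_t=\operatorname{dist}(s_t,s^*)$ and $\omega_t=\gamma|y_t-\hat y_t|$. Suppose that $\omega_t\le d_t/4$ from some time on. We claim that a trajectory which then reaches the door of $Q$ never leaves $Q$.

A step that uses $v_k$ starts at distance $d_t>2^{1-k}$ from $s^*$ and moves at most $d_t/16$. It therefore avoids $D_k$. So while the trajectory is in $D_k$, only fields $v_j$ with $j>k$ contribute. These all equal $v_{k+1}$ outside the children of $D_k$. They all equal $e_1$ near the boundary of each child, so a child can be left only through its top.

By (iv), a trajectory passing from the door of $D_k$ to the outside of $D_k$ must therefore traverse all the children in order. In particular, it passes from the door of $D_{k+1}$ to the outside of $D_{k+1}$. If it left $Q$ in finite time, it would by induction enter and leave every $D_k$ within that time. But only finitely many fields are used in finitely many steps, so for large $k$ there is no motion in $D_k$. This proves the claim.

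*The hidden state.* Put $\Delta_t=\|\hat\xi_t-\xi_t\|$, and set

$$\kappa=(1-\lambda)/4,\qquad E=2L/\kappa,\qquad \gamma=\kappa/(L(E+2)).$$

If $\Delta_t\le Ed_t$, then (15) gives $\omega_t\le\kappa d_t$. Hence $d_{t+1}\ge(1-\kappa)d_t$, and

$$\Delta_{t+1}\le\lambda\Delta_t+2Ld_t\le E(\lambda+\kappa)d_t\le Ed_{t+1}.$$

The inequality $\Delta_t\le Ed_t$ thus persists once it holds, and it implies $\omega_t\le d_t/4$. Since $\Delta_t\le2$ and $E\ge8$, it holds whenever $d_t\ge1/4$.

Steps have length at most $1/4$. Before the lifted height has risen by 2, some $s_t$ therefore has height in $[5/4,7/4]$ modulo 2, where $d_t\ge1/4$. After that, the trajectory can enter the next copy of $Q$ only through its door, and it cannot leave. The height rises by at most 4 in total, so $V$ rises by at most 6. With $2^{-k-1}<\gamma\epsilon\le2^{-k}$, inequality (19) gives $M(\epsilon)\le6(8/\alpha_{k+1})^n$, which is the stated bound. □

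For the converse, let $\Xi_z$ be the smallest nonempty closed set invariant under all the maps $F(\cdot,u,z)$. It exists because every such set contains the fixed point of each of these contractions. Call the family *irredundant* if, for some finite list of finite input sequences, the output vectors obtained from all $z\in Z$ and $\xi_0\in\Xi_z$ form a set of Hausdorff dimension $m+n$.

**Theorem 3** *(a) A Lipschitz model that learns an irredundant family exactly has order at least $m+n$.*

*(b) Let $\mathcal F\subset C(X)$ be compact and let $N\ge2$. A Lipschitz model of order $N$ can learn $\mathcal F$ exactly if and only if $\mathcal F$ lies in the image of a Lipschitz map $[0,1]^N\to C(X)$. If $\mathcal F$ has upper box dimension $d$, the least order lies between $d$ and $\max(2,\lfloor d\rfloor+1)$. No order suffices if $d=\infty$.*

**Proof.** We use a locking argument in the manner of Blum & Blum (1975). Fix $z$ and $\epsilon$. Take a run with the largest possible number of errors above $\epsilon$, and stop it after the last one. From the pair $(\sigma,\xi)$ so reached, no input sequence produces another such error. As $\epsilon\to0$, these pairs have a limit point from which every prediction is exact.

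The pairs with this last property form a compact invariant set, so every $\xi\in\Xi_z$ occurs in one of them. From such a pair, the system's outputs equal those of the model started at $\sigma$ and fed its own predictions. For a finite list of input sequences, the latter are a Lipschitz function of $\sigma$ that does not depend on $z$. Lipschitz maps do not increase dimension, which proves (a).

In (b), the same argument shows that each member of $\mathcal F$ equals $R(\sigma,\cdot)$ for some $\sigma\in S$. If $L'$ is the Lipschitz constant of $R$, the formula

$$\min_{\sigma'\in S}\big(R(\sigma',u)+L'|\sigma-\sigma'|\big)$$

extends this parametrization to a cube containing $S$. This proves necessity, and shows that the order is at least $d$. Sufficiency is Theorem 2 with $m=0$.

Finally, Balka & Keleti (2024, Theorem 1.5) proved the following. If $A$ and $B$ are compact metric spaces and the Hausdorff dimension of $A$ exceeds the upper box dimension of $B$, then some compact subset of $A$ has a Lipschitz map onto $B$. Apply this to $A=[0,1]^N$ with $N>d$ and $B=\mathcal F$, and extend by the same formula. □

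Part (b) closes the gap between representing a family and learning it. Whatever can be represented with $N\ge2$ externally supplied Lipschitz gating inputs can be learned, without those inputs, using $N$ recurrent states.

### Example

Suppose that each input is a fresh record $u\in[-1,1]^P$ with $P=10^6$ samples, and that the system returns the sample at an unknown delay. A bank of $P$ models can predict the median over the delays not yet excluded. It makes at most 19 errors. By (6), every model with 100 recurrent neurons can be forced to make 4975 errors of size at least 1.

A discontinuous machine could pack the state of the whole bank into the digits of one real number. The example shows that no continuous network can do this reliably, however large its feedforward part.

Theorem 1(a) also limits adaptive algorithms, since adjustable weights and covariance matrices may be counted as states. If $n>2r$, then $\epsilon^2M(\epsilon)\to\infty$ on the sampler. Hence no continuous recursion of finite order has a uniformly bounded sum of squared errors on this family, although that is the standard guarantee for linear parametrizations.

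## 3 Conclusions

We have determined, up to constants, how the number of recurrent neurons limits the recovery of a fixed-weight network after a switch. We have also found the least order needed for exact learning by a Lipschitz model.

The lower bounds on errors concern deterministic models and worst-case families and inputs. Particular families, or random inputs, may be much easier. The rule of Theorem 2 is a Lipschitz recursion, whereas Theorem 1 provides finite networks. We have not settled whether, for $r>1$, a single model can attain the exponent $n/r$ at all accuracies at once.
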